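# Delocalization with a finite number of resonances: a sharp limit for the virial formula of almost diagonal random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a finite mean number of resonances guarantees Anderson localization at weak hopping, whatever the geometry. The site energies are independent Gaussians and the hopping is either non-random or independent complex Gaussian. The amplitudes at each site are taken from a fixed summable sequence $Js_k$, each at most twice. If $\sum_k s_k\ln(1/s_k)$ converges, then for small $J$ the spectrum is pure point in every geometry, and the first-order formula of Fyodorov, Ossipov and Rodriguez for the inverse participation ratios ($q>1$, band centre) holds uniformly in the system size. If the series diverges, the amplitudes can be placed in sparse blocks on the ultrametric lattice so that, for every $J>0$, these ratios tend to zero and the infinite system has no eigenvalues. On a tree they give purely absolutely continuous spectrum. We also exhibit an Anderson model on $\mathbb Z$, with explicit, translation invariant and absolutely summable hopping, which has no eigenvalues however strong the disorder.

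PACS numbers: 72.15.Rn, 71.30.+h, 02.10.Yn

---

Two sites $i,j$ of a disordered lattice are said to be *in resonance* when their energies differ by less than the hopping $|H_{ij}|$ between them. For disorder of strength $W$, the mean number of sites in resonance with $i$ is at most of the order of $\sum_j|H_{ij}|/W$. Counting such pairs is the oldest way of locating the Anderson transition [1, 2].

Fyodorov, Ossipov and Rodriguez [3] use this sum twice in their study of ultrametric random matrices. For non-random hopping, they take its finiteness to indicate localization at weak coupling. For an arbitrary Gaussian ensemble with independent entries, they obtain from the virial expansion [4] the inverse participation ratios

$$
\langle I_q\rangle\simeq 1-\sqrt{\frac{\pi}{2}}\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)}\,\frac1N\sum_{i\ne j}\frac{\sqrt{\langle|H_{ij}|^2\rangle}}{W}. \tag{1}
$$

Neither statement refers to the geometry of the lattice.

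Our purpose is to find out how far the two statements hold in this generality. We show that both can fail completely when the mean number of resonances is finite and arbitrarily small. For a prescribed list of amplitudes, they hold in every geometry exactly when the *entropy* $\sum_j|H_{ij}|\ln(W/|H_{ij}|)$ is finite.

It is known that a divergent number of resonances need not delocalize the eigenvectors if the hopping is correlated [5]. Our examples concern the opposite implication. The standard localization theorem for general geometry is that of Aizenman and Molchanov [6], see also [7], and requires $\sum_j|H_{ij}|^s<\infty$ for some $s<1$. Recent results for power-law hopping are in [8], and the ultrametric ensemble away from criticality is treated in [9].

The logarithm itself has a long history. On a tree of large connectivity $K$ with equal amplitudes $t$, the transition occurs at $Kt\ln K\sim W$ [1, 10]. This has been made rigorous [12] with the help of the resonant delocalization criterion of Aizenman and Warzel [11]. Those trees are still localized at strong enough disorder. Here the same logarithm destroys localization at every disorder, even on $\mathbb Z$, and we prove that it is the only obstruction.

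We begin with the models and use units in which $W=1$. The diagonal entries $V_i=H_{ii}$ are independent, with density $g(v)=e^{-v^2/2}/\sqrt{2\pi}$. The off-diagonal entries are $H_{ij}=\sigma_{ij}\zeta_{ij}$ with given amplitudes $\sigma_{ij}=\sigma_{ji}\ge0$. As in [3], there are two kinds of hopping. In the *Gaussian ensemble* the $\zeta_{ij}=\zeta_{ji}^*$ are independent standard complex Gaussians, independent of $V$. In the *Anderson model* $\zeta_{ij}=1$. We put

$$
m=\sup_i\sum_j\sigma_{ij},\qquad S=\sup_i\sum_j\sigma_{ij}\ln\left(e+\frac1{\sigma_{ij}}\right)\ge m .
$$

The mean number of resonances of any site is at most $m/\sqrt\pi$. For an $N\times N$ matrix with eigenvalues $E_\nu$ and normalized eigenvectors $\Psi_\nu$, the moments studied in [3] are

$$
\langle I_q(E)\rangle=\frac{\sum_iM_q(E,i)}{\sum_iM_1(E,i)},\qquad M_q(E,i)=\Big\langle\sum_\nu|\Psi_\nu(i)|^{2q}\,\delta(E-E_\nu)\Big\rangle .
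$$

To separate the amplitudes from the geometry, fix positive numbers $s_1,s_2,\dots$ with a finite sum. An *arrangement* of this sequence is a finite or countable simple graph whose edges carry colours $k=1,2,\dots$, such that each site meets at most two edges of each colour. An edge of colour $k$ has amplitude $t_k=Js_k$, and all other amplitudes vanish. Thus $m\le2J\sum_ks_k$ in every arrangement. We shall see that $H$ is almost surely essentially self-adjoint on finitely supported vectors.

**Theorem 1.** *There is an absolute constant $S_0>0$ such that the following holds for both kinds of hopping whenever $S\le S_0$.*

*(a) For any amplitudes $\sigma_{ij}$ on $N$ sites and any $q>1$,*

$$
\Big|\langle I_q(0)\rangle-1+\sqrt2\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)}\,\frac1N\sum_{i\ne j}\langle|H_{ij}|\rangle\Big|\le C_qS^2, \tag{2}
$$

*where $C_q$ depends only on $q$.*

*(b) If $H$ is given by an infinite arrangement, its spectrum is almost surely pure point.*

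For Gaussian entries $\langle|H_{ij}|\rangle=\sqrt\pi\,\sigma_{ij}/2$, so (2) is (1) with an error bound. If $\sum_ks_k\ln(1/s_k)<\infty$, then $S=O(J\ln(1/J))$ as $J\to0$, and the error is $O(J^2\ln^2J)$ uniformly in the arrangement and its size. The same error bound holds for the two ultrametric models of [3] with any fixed $p>2$. The next result shows that the entropy condition cannot be weakened.

**Theorem 2.** *Let $\sum_ks_k<\infty$ and $\sum_ks_k\ln(1/s_k)=\infty$, and take either kind of hopping.*

*(a) On the tree in which each site meets exactly one edge of each colour, for every $J>0$ the spectrum is almost surely purely absolutely continuous.*

*(b) There is an arrangement on the sites $0,1,2,\dots$ of the binary ultrametric lattice, with exactly one edge of each colour at each site, which has the following properties for every $J>0$. The operator $H$ almost surely has no eigenvalues. Its restrictions to the first $2^K$ sites satisfy*

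$$
\lim_{K\to\infty}\langle I_q(E)\rangle=0\qquad\text{for all } q>1,\ E\in\mathbb R .
$$

The right-hand side of (1) for these matrices is $1-O(J)$, uniformly in $K$. They are built as in [3], by coupling independent copies of the previous generation. The coupling blocks are sparse, however, so the amplitude is not a function of the ultrametric distance alone.

With a little room to spare, the example can be made explicit and translation invariant. We consider two abelian groups with generators $a_k$:

- the binary ultrametric lattice, with digitwise addition modulo 2 and $a_k=2^{k-1}$;
- the chain $\mathbb Z$, with $a_k=2^{k^2}$.

In both cases colour $k$ joins $x$ to $x\pm a_k$. In the first case this replaces each constant block of the ultrametric Anderson model by a multiple of the identity matrix.

**Theorem 3.** *Let $s_k=1/(k\ln^\gamma(k+1))$ with $1<\gamma<2$. For every $J>0$, the Anderson model on either group almost surely has no eigenvalues.*

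For $\gamma>2$ the same models have pure point spectrum at small $J$, by Theorem 1. In particular, the Aizenman–Molchanov theorem extends to hopping of finite entropy, but it is false at the endpoint $s=1$, already in one dimension.

We now collect the tools common to the three proofs. The norm $\|\cdot\|$ is that of $\ell^2$, and $C,c$ are positive constants which may change from line to line. Let $G=(H-z)^{-1}$ with $z=E+i\eta$. A superscript $(i)$ means that site $i$ has been deleted, and restricted resolvents are extended by zero. With $h=(H_{ji})_{j\ne i}$, the Schur complement formula gives

$$
\Sigma_i=(h,G^{(i)}h),\qquad \varphi_i=\delta_i-G^{(i)}h,\qquad G_{ii}=\frac1{V_i-z-\Sigma_i},\qquad G\delta_i=G_{ii}\varphi_i .
$$

Neither $\Sigma_i$ nor $\varphi_i$ depends on $V_i$. The quantity $\|\varphi_i\|^2=1+\operatorname{Im}\Sigma_i/\eta$ increases as $\eta\downarrow0$.

For a finite matrix we may set $\eta=0$, since a given $E$ is almost surely not an eigenvalue of any principal submatrix. The spectrum is almost surely simple. The eigenvalues with $\Psi_\nu(i)\ne0$ solve $V_i=E+\Sigma_i(E)$, and along each branch of solutions $dE/dV_i=|\Psi_\nu(i)|^2=\|\varphi_i\|^{-2}$. Changing variables from $V_i$ to $E$ gives, for $q\ge1$,

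$$
M_q(E,i)=\big\langle g(E+\Sigma_i)\,\|\varphi_i\|^{2-2q}\big\rangle . \tag{3}
$$

The right-hand side is continuous in $E$, which fixes the meaning of $M_q$ at a single energy.

For infinite systems we use the following standard consequences of rank-one perturbation theory and spectral averaging [14, 15]. Here $\mu_i$ is the spectral measure of $\delta_i$. The hypotheses in (F1)–(F3) are required almost surely for Lebesgue almost every $E$, and all conclusions hold almost surely.

- (F1) If $\|\varphi_i(E+i0)\|<\infty$, then $\mu_i$ is pure point.
- (F2) If $\|\varphi_i(E+i0)\|=\infty$, then $\mu_i$ has no atoms.
- (F3) If $\operatorname{Im}\Sigma_i(E+i0)>0$, then $\mu_i$ is absolutely continuous.
- (F4) A prescribed energy is not an atom of $\mu_i$.

The first lemma uses a weak-type estimate in the manner of [16].

**Lemma 1.** *For a finite matrix, any $\eta\ge0$ and any $R>0$, one has $\mathbb P(|\Sigma_i|>R)\le Cm^2/R$.*

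*Proof.* Condition on the hopping and assume $h\neq0$. On the support of $h$ put $d_j=|h_j|/\|h\|$ and $D=\operatorname{diag}(d_j)$. The component $x$ of $V$ along the unit vector $d$ is a standard Gaussian, independent of the orthogonal components.

The block of $G^{(i)}$ on the support of $h$ equals $(A_0+xD)^{-1}$, where $A_0$ does not depend on $x$ and $\operatorname{Im}A_0\le0$. Hence $\Sigma_i=(h',(A+x)^{-1}h')$, with $A=D^{-1/2}A_0D^{-1/2}$ and $h'=D^{-1/2}h$. As a function of $-x$, this is the boundary value of the Stieltjes transform of a positive measure of mass $\|h'\|^2=\|h\|\,\|h\|_1\le\|h\|_1^2$.

By Kolmogorov's weak-type inequality, the modulus of such a function exceeds $R$ on a set of length at most $C\|h\|_1^2/R$. Finally, $g$ is bounded and $\langle\|h\|_1^2\rangle\le m^2$. ∎

In an arrangement, let $B$ be the set of sites within $\ell$ steps of $i$ along edges of colours at most $n$. Let $H_B$ retain these sites and the edges of colours at most $n$ between them. We call this finite arrangement the $(n,\ell)$-*ball* of $i$.

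**Lemma 2.** *Fix the sequence $s_k$, numbers $\eta\ne0$ and $\varepsilon>0$, and an upper bound on $J$. For every large $n$ there is an $\ell$ such that, for every arrangement, site and $E$, the vector $f=(H_B-z)^{-1}\delta_i$ satisfies $\langle\|(H-z)f-\delta_i\|^2\rangle\le\varepsilon$.*

*Proof.* The error comes from the omitted edges, whose entries are independent of $f$. Omitted edges of colours at most $n$ meet $B$ only at distance $\ell$. Write $f_\ell$ for the part of $f$ at that distance. Each colour class has degree at most two and $\|f\|\le1/|\eta|$, so

$$
\langle\|(H-z)f-\delta_i\|^2\rangle^{1/2}\le\frac2{|\eta|}\sum_{k>n}t_k+2\langle\|f_\ell\|^2\rangle^{1/2}\sum_kt_k .
$$

The first term is small for large $n$. The ball has at most $(2n+1)^{\ell+1}$ edges. Hence, with probability tending to one as $\ell\to\infty$, all its $|\zeta_{jl}|$ are at most $\ell^{2/3}$.

On that event we use the Combes–Thomas argument [17]. Conjugation by $e^{\kappa\,\mathrm{dist}(i,\cdot)}$, with $\kappa=c\,\ell^{-2/3}$ and $c$ small, changes $H_B$ by at most $|\eta|/2$ in norm. Therefore $\|f_\ell\|\le2e^{-\kappa\ell}/|\eta|$, and $\langle\|f_\ell\|^2\rangle\to0$. ∎

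Taking $z=\pm i$ and an almost surely convergent subsequence shows that $H\mp i$ have dense range. This proves essential self-adjointness. It follows that $\langle\|G\delta_i-f\|^2\rangle\le\varepsilon/\eta^2$. For $\eta>0$, the quantities $\Sigma_i$ and $\|\varphi_i\|$ are thus limits in probability of their values on finite balls. In particular, Lemma 1 holds for infinite arrangements when $\eta>0$.

We turn to the proof of Theorem 1. Consider a finite matrix at a real energy $E$, and write $b_i=E+\Sigma_i$, $\chi_i=\varphi_i-\delta_i$ and $w(b)=(1+|b|)^{-1/2}$. The main estimate is

$$
\big\langle w(b_i)\,\|\chi_i\|_1\big\rangle\le CS\qquad\text{for } S\le S_0 . \tag{4}
$$

Without $w$ the average would diverge logarithmically. The weight removes the divergence because a very close resonance also makes $b_i$ large.

We need four elementary integrals. For real $a,b$, complex $\tau$, $\alpha\ge0$ and $0<r\le1$,

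$$
\int_{|v|\ge r}g(b+v)\frac{dv}{|v|}\le C\Big(1+\ln\frac1r\Big)w(b),\qquad \int g(b+v)\min\Big(1,\frac{\alpha^2}{v^2}\Big)dv\le C\alpha\,w(b), \tag{5}
$$

$$
\int_{|v|<r}w\Big(a+\frac{|\tau|^2}v\Big)dv\le Cr\,w(a),\qquad |\tau|\int_{|v|<r}w\Big(a+\frac{|\tau|^2}v\Big)\frac{dv}{|v|}\le C\sqrt r . \tag{6}
$$

For (5), use $g(b+v)\le Cw(b)$ when $|v|\le1$. When $|v|>1$, use $|v|^{-1}\le2(1+|b+v|)/(1+|b|)$ and $\min(1,\alpha^2/v^2)\le\alpha/|v|$.

The first bound in (6) is obvious for $|a|\le1$. Otherwise the integrand is at most $\sqrt{r/|a|}\,\big|v+|\tau|^2/a\big|^{-1/2}$, whose integral is at most $4r|a|^{-1/2}$.

For $\tau\neq0$, the second expression in (6) is at most $\sqrt r\int_{-1}^1|x|^{-1/2}|1+\kappa x|^{-1/2}dx$, where $\kappa=ar/|\tau|^2$. The region $|1+\kappa x|\ge1/2$ contributes at most $4\sqrt2$ to this integral. The remaining region is empty unless $|\kappa|\ge1/2$. On it $|x|\ge1/(2|\kappa|)$, so it contributes at most $4|\kappa|^{-1/2}$.

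We prove (4) for all principal submatrices, by induction on their size. For a single site $\chi_i=0$. Let $Y$ bound the left-hand side of (4) for all smaller submatrices and all their sites.

For $j\ne i$ put $v_j=V_j-b_j^{(i)}$. Then

$$
G^{(i)}=G^{(ij)}+\frac{\varphi_j^{(i)}\varphi_j^{(i)\dagger}}{v_j},\qquad \chi_i=-\sum_j\frac{H_{ji}}{v_j}\,\varphi_j^{(i)} . \tag{7}
$$

Let $r_j=\min(1,|H_{ij}|^2)$, let $\mathcal B_j$ be the event $|v_j|<r_j$, and let $\mathcal G$ be the event that no $\mathcal B_j$ occurs.

On $\mathcal G$ we use the second formula in (7). In the $j$th term we keep only the constraint $|v_j|\ge r_j$ and integrate over $V_j$ by (5). The pair $b_j^{(i)},\varphi_j^{(i)}$ is independent of $V_j$ and $H_{ij}$. The function $t\ln(e+1/t)$ is increasing and concave, so Jensen's inequality gives

$$
\langle 1_{\mathcal G}\|\chi_i\|_1\rangle\le C\sum_j\Big\langle|H_{ij}|\ln\Big(e+\frac1{|H_{ij}|}\Big)\Big\rangle\big\langle w(b_j^{(i)})\|\varphi_j^{(i)}\|_1\big\rangle\le CS(1+Y). \tag{8}
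$$

On $\mathcal B_j$ we use the first formula in (7) instead. With $\tau=(\varphi_j^{(i)},h)$, which does not depend on $V_j$, it gives

$$
\chi_i=\chi_i^{(j)}-\frac{\tau}{v_j}\varphi_j^{(i)},\qquad b_i=b_i^{(j)}+\frac{|\tau|^2}{v_j}.
$$

On $\mathcal B_j$ the density of $V_j$ is at most $Cw(b_j^{(i)})\le C$. By (6), the average of $1_{\mathcal B_j}w(b_i)\|\chi_i\|_1$ over $V_j$ is therefore at most

$$
Cr_j\,w(b_i^{(j)})\|\chi_i^{(j)}\|_1+C\sqrt{r_j}\;w(b_j^{(i)})\|\varphi_j^{(i)}\|_1 .
$$

The effective hopping $\tau$, which contains all paths from $i$ to $j$, has dropped out. Only $r_j$ still depends on $H_{ij}$, so the full average is at most $C\sigma_{ij}(1+Y)$.

Summing over $j$ and adding (8), we find that the left-hand side of (4) is at most $C_1S(1+Y)$, with $C_1$ absolute. If $S\le S_0=1/(2C_1)$, the bound $Y=2C_1S$ reproduces itself. This proves (4).

By (4) and Lemma 1, for each $E$ the probability $\mathbb P(\|\varphi_i(E)\|>R)$ tends to zero as $R\to\infty$, uniformly over finite matrices with $S\le S_0$. The same holds at $E+i\eta$, uniformly in $\eta$, by monotonicity. We pass to an infinite arrangement at fixed $\eta$ and then let $\eta\downarrow0$. This gives $\|\varphi_i(E+i0)\|<\infty$ almost surely, and (F1) proves part (b).

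For part (a), set $E=0$ and $F(x)=1-(1+x)^{1-q}$. Constants may now depend on $q$. Lemma 1 gives $\langle\min(1,\Sigma_i^2)\rangle\le Cm^2$. Since $|g(b)-g(0)|\le C\min(1,b^2)$, formula (3) yields

$$
M_1=g(0)+O(m^2),\qquad M_1-M_q=g(0)\big\langle F(\|\chi_i\|^2)\big\rangle+O(m^2). \tag{9}
$$

Replace $\varphi_j^{(i)}$ by $\delta_j$ in the second formula of (7). The calculation (8), with $\chi_j^{(i)}$ in place of $\varphi_j^{(i)}$, shows that on $\mathcal G$ this changes $\chi_i$ by a vector of mean $\ell^1$ norm $O(S^2)$. Moreover, $\mathbb P(\mathcal G^c)\le C\sum_j\sigma_{ij}^2\le Cm^2$. The function $r\mapsto F(r^2)$ is bounded and Lipschitz, so

$$
\big\langle F(\|\chi_i\|^2)\big\rangle=\Big\langle F\Big(\sum_jx_j\Big)\Big\rangle+O(S^2),\qquad x_j=\frac{|H_{ij}|^2}{v_j^2}. \tag{10}
$$

Now $F(x)$ is the mean of $1-e^{-x\Theta}$, where $\Theta$ has the gamma distribution with shape $q-1$. Writing $\bar x=\min(1,x)$, Bonferroni's inequalities give

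$$
0\le\sum_jF(x_j)-F\Big(\sum_jx_j\Big)\le C\sum_{\{j,l\}}\bar x_j\bar x_l ,
$$

where the last sum runs over pairs of distinct sites.

Label each pair so that $\sigma_{il}\le\sigma_{ij}$. By (7), $1/v_l=G^{(ij)}_{ll}+|\chi_j^{(i)}(l)|^2/v_j$, whence

$$
\bar x_l\le2\min\big(1,|H_{il}G^{(ij)}_{ll}|^2\big)+2\min\big(1,\beta^2/v_j^2\big),\qquad\beta=|H_{il}|\,|\chi_j^{(i)}(l)|^2 .
$$

Multiply by $\bar x_j$ and average. In the first term we integrate over $V_j$ and then over $V_l$, and obtain at most $C\sigma_{ij}\sigma_{il}$. In the second we apply (5) with $\alpha=\min(|H_{ij}|,\beta)\le\sqrt{|H_{ij}|\beta}$, and obtain at most $C\sigma_{ij}\langle w(b_j^{(i)})|\chi_j^{(i)}(l)|\rangle$. By (4), all pairs together contribute $O(m^2+mS)$.

It remains to evaluate the single terms. We have

$$
\int F(\alpha^2/v^2)\,dv=2\sqrt\pi\,\alpha\,\langle\sqrt\Theta\rangle=2\sqrt\pi\,\alpha\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)} .
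$$

We also have $F(x)\le Cx$ and $|g(b+v)-g(0)|\le C\min(1,b^2)+C\min(1,v^2)$. Together with Lemma 1 for $b_j^{(i)}$, these give

$$
\langle F(x_j)\rangle=\sqrt2\,\frac{\Gamma(q-1/2)}{\Gamma(q-1)}\langle|H_{ij}|\rangle+O(\sigma_{ij}m^2+\sigma_{ij}^2).
$$

Substituting in (10) and (9) and summing over $i$ proves (2). ∎

We next prove Theorem 2. To allow a recursive construction, we work with trees whose vertices are finite clusters.

Let $\Lambda$ be a finite arrangement in which each site meets exactly one edge of each of the colours $1,\dots,n$, and no others. Take the tree whose edges are labelled by the pairs $(j,k)$ with $j\in\Lambda$ and $k>n$, each vertex meeting each label once. Put a copy of $\Lambda$ at each vertex. For each edge with label $(j,k)$, join site $j$ of one copy to site $j$ of the other by an edge of colour $k$. We call the result $\mathcal T(\Lambda)$. If $\Lambda$ is a single site and $n=0$, this is the tree of Theorem 2(a).

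**Lemma 3.** *Under the assumptions of Theorem 2, for each $\varepsilon>0$ there is a $y>0$ such that*

$$
\mathbb P\big(\operatorname{Im}\Sigma_i(E+i\eta)\le y\big)\le\varepsilon
$$

*for all sites $i$ of $\mathcal T(\Lambda)$ and all $0<\eta\le1$. One $y$ serves for all $(J,E)$ in a given compact subset of $(0,\infty)\times\mathbb R$.*

*Proof.* The argument is a rigorous form of the linear instability analysis of [10].

Deleting $i$ detaches one branch for each colour $k>n$. Hence $\Sigma_i=\xi_0+\sum_{k>n}\xi_k$, where $\xi_0$ comes from the rest of the graph. The terms are independent and have non-negative imaginary parts. By the symmetry of the labelled tree,

$$
\xi_k=\frac{t_k^2|\zeta|^2}{V-z-\Sigma'}, \tag{11}
$$

where $\zeta,V,\Sigma'$ are independent and $\Sigma'$ has the law of $\Sigma_i-\xi_k$.

Apply Lemma 1 to the arrangement with two branches removed. It provides an $R$, independent of $\eta$, such that $\mathbb P(|\Sigma_i-\xi_k-\xi_l|\le R)\ge1/2$ for all distinct $k,l>n$. Introduce the non-decreasing functions

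$$
p_k(u)=\mathbb P\big(|\xi_k|\le1,\ \operatorname{Im}\xi_k>e^{-2u}\big),\qquad \bar p_k(u)=\mathbb P\big(|\Sigma_i-\xi_k|\le R+1,\ \operatorname{Im}(\Sigma_i-\xi_k)>e^{-2u}\big),
$$

and the numbers

$$
c_0=\tfrac12\,\mathbb P(1\le|\zeta|\le2)\,g(|E|+R+2),\qquad L_k=\ln\frac1{8t_k},\qquad\lambda_k=\tfrac14c_0t_kL_k .
$$

Since the entropy diverges, there are infinitely many disjoint finite sets $\mathcal K$ of colours $k>n$ on which $L_k\ge1$, $\lambda_k\le1$ and $\sum_{k\in\mathcal K}\lambda_k>2$. Fix one of them. Until the last paragraph of the proof, $k$ and $l$ range over $\mathcal K$.

For $l\ne k$, intersect the event defining $p_l(u)$ with the independent event $|\Sigma_i-\xi_k-\xi_l|\le R$. The intersection implies the event defining $\bar p_k(u)$, so $\bar p_k\ge p_l/2$. Two such intersections, for $l$ and $l'$, occur together with probability at most $p_lp_{l'}$. Bonferroni's inequality therefore gives

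$$
\bar p_k(u)\ge\frac14\sum_{l\ne k}p_l(u)\qquad\text{whenever}\quad\sum_lp_l(u)\le\frac12 . \tag{12}
$$

For an inequality in the other direction, write the denominator of (11) as $v-i\omega$, where $\omega=\eta+\operatorname{Im}\Sigma'$. Restrict to $1\le|\zeta|\le2$ and to $v=t_ke^{-x}/2$ with $|x|\le L_k$. Then $4t_k^2\le v\le1$, so $|\xi_k|\le1$. If also $|\Sigma'|\le R+1$ and $\operatorname{Im}\Sigma'>e^{-2(u+x)}$, then

$$
\operatorname{Im}\xi_k\ge t_k^2\min\Big(\frac{\omega}{2v^2},\frac1{2\omega}\Big)\ge\min\Big(2e^{-2u},\frac{t_k^2}{2R+4}\Big).
$$

Choose $u_0$ with $e^{-2u_0}<t_k^2/(2R+4)$ for all $k\in\mathcal K$. Integrating over $V$, we obtain

$$
e^{-u}p_k(u)\ge c_0t_k\int_{-L_k}^{L_k}e^{-(u+x)}\bar p_k(u+x)\,dx\qquad\text{for } u\ge u_0 . \tag{13}
$$

Since $\eta>0$, every $p_k(u)$ is positive for large $u$. By (13) and $\bar p_k\ge p_l/2$, positivity of all the $p_l$ at $u+1/2$ implies positivity of all the $p_k$ at $u$, provided $u\ge u_0$. Hence $p_k>0$ on $[u_0,\infty)$.

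Let $L=\max_kL_k$ and $u_1=u_0+\pi L$. Let $\psi(u)=\sin((u-u_0)/L)$ on $[u_0,u_1]$, and $\psi=0$ elsewhere. Within distance $L$ of this interval, $\psi$ is at least the untruncated sine. So for all $u$,

$$
\int_{-L_k}^{L_k}\psi(u-x)\,dx\ge2L\sin(L_k/L)\,\psi(u)\ge L_k\psi(u).
$$

Suppose that $\sum_kp_k(u_1)\le1/2$, so that (12) applies on $[u_0,u_1]$. The numbers $P_k=\int\psi(u)e^{-u}p_k(u)\,du$ are positive. Integrating (13) against $\psi$ gives $P_k\ge\lambda_k\sum_{l\ne k}P_l$, and hence

$$
P_k\ge\frac{\lambda_k}{1+\lambda_k}\sum_lP_l\ge\frac{\lambda_k}2\sum_lP_l .
$$

Summing over $k$ contradicts $\sum_k\lambda_k>2$. Thus $\sum_kp_k(u_1)>1/2$, and $u_1$ does not depend on $\eta$.

By independence, the probability that $\operatorname{Im}\xi_k\le e^{-2u_1}$ for all $k\in\mathcal K$ is at most $e^{-1/2}$. Using $r$ disjoint sets $\mathcal K$, and taking for $y$ the smallest of their thresholds, we get $\mathbb P(\operatorname{Im}\Sigma_i\le y)\le e^{-r/2}$. On a compact set of parameters, $R$ and the sets $\mathcal K$ can be chosen once and for all, and each $u_1$ stays bounded. ∎

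Part (a) of Theorem 2 follows from Lemma 3, Fatou's lemma and (F3).

For part (b) we pass this property to finite clusters, one generation after another, in the spirit of the soft constructions of continuous spectrum in [18]. For $\eta>0$ put

$$
U_i(z)=\big\langle\|\varphi_i\|^{-2}\big\rangle=\Big\langle\frac{\eta}{\eta+\operatorname{Im}\Sigma_i}\Big\rangle=\Big\langle\frac{|G_{ii}|^2}{\|G\delta_i\|^2}\Big\rangle .
$$

Replacing $G\delta_i$ by the vector $f$ of Lemma 2 changes the last ratio by at most $4\|G\delta_i-f\|/\|G\delta_i\|$. Also $\|G\delta_i\|^{-1}\le\|(H-\bar z)\delta_i\|$, which has a bounded second moment. By the Cauchy–Schwarz inequality, at fixed $\eta$ a large enough $(n,\ell)$-ball determines $U_i$ to any prescribed accuracy. This is uniform over arrangements and over bounded $J$ and $E$.

We also need finite graphs of arbitrarily large girth, whose number of vertices is a power of two, and in which each vertex meets each of $D$ given labels exactly once. Start from the $D$-dimensional cube, with edges labelled by direction, and repeat the following standard covering.

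The new vertices are the pairs $(\alpha,\epsilon)$, where $\alpha$ is an old vertex and $\epsilon$ is a $\mathbb Z_2$-valued function on the old edges. An old edge $e=\alpha\beta$ gives the edges joining $(\alpha,\epsilon)$ to $(\beta,\epsilon+1_e)$, with the same label. A new cycle projects to a closed non-backtracking walk which crosses every edge an even number of times. The edges of that walk contain an old cycle, so the girth at least doubles.

Let $\Lambda_1$ be a single site and $n_1=0$. Suppose that $\Lambda_r$ has $2^{K_r}$ sites, each meeting exactly one edge of each colour up to $n_r$. We construct $\Lambda_{r+1}$ in three steps. All estimates are for $1/r\le J\le r$ and $|E|\le r$.

1. By Lemma 3, choose $\eta_r$ such that $U_i(E+i\eta_r)\le1/r$ at all sites of $\mathcal T(\Lambda_r)$.
2. Choose $n_{r+1}>n_r$ and $\ell$ such that sites with isomorphic $(n_{r+1},\ell)$-balls have values of $U_i(E+i\eta_r)$ within $1/r$ of each other.
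3. Take a finite graph as above, of girth greater than $2\ell+1$, with the labels $(j,k)$ for $j\in\Lambda_r$ and $n_r<k\le n_{r+1}$. Put a copy of $\Lambda_r$ at each vertex, and join the copies by the rule used for $\mathcal T(\Lambda_r)$. Number the sites copy by copy.

Each $\Lambda_r$ is an initial segment of the next, and their union is the required arrangement. Indeed, for $K\ge K_{r+1}$ the first $2^K$ sites consist of whole copies of $\Lambda_{r+1}$, joined only by colours above $n_{r+1}$. Their $(n_{r+1},\ell)$-balls are those of $\mathcal T(\Lambda_r)$. Hence $U_i(E+i\eta_r)\le2/r$, and by monotonicity

$$
\big\langle\|\varphi_i(E+i0)\|^{-2}\big\rangle\le2/r .
$$

This holds at every site, both for these finite matrices and for the infinite operator.

For the operator, let $r\to\infty$ and apply (F2). For the finite matrices, (3) and Jensen's inequality give $M_q(E,i)\le g(0)(2/r)^{\min(1,q-1)}$. On the other hand, (3) and Lemma 1 give $M_1(E,i)\ge c(J,E)>0$. Thus $\langle I_q(E)\rangle\to0$. ∎

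The Anderson models of Theorem 3 have many short loops, so (11) is not available. We count instead the resonances which are reached through a chain of nearly resonant sites. The use of effective tunnelling amplitudes to violate the Simon–Wolff condition follows the strategy of [11, 13]. The amplitudes are computed from a commutator identity, which is a lattice version of Bardeen's tunnelling formula [19].

Fix $J>0$ and suppose that $H$ has eigenvalues with positive probability. By (F2) and translation invariance, there is an $E$ such that $\|\varphi_0(E+i0)\|<\infty$ with positive probability. On this event the spectral theorem shows that $\varphi_0(E+i\eta)$ converges in $\ell^2$ to a solution of

$$
(H-E)\varphi_0=d_0\delta_0,\qquad\varphi_0(0)=1,
$$

for some number $d_0$.

By (F4), almost surely $E$ is not an eigenvalue of $H$ with any finite set of sites deleted. So an $\ell^2$ solution of $(H-E)\varphi=0$ off a finite set is determined by its values on that set. We write $\varphi_x,d_x$ for the solution based at $x$, and events involving $\varphi_x$ include its existence. For every $R$ we have the obvious bound

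$$
\sum_y\mathbb P\big(\|\varphi_0\|\le R,\ |\varphi_0(y)|\ge1\big)\le R^2 . \tag{14}
$$

We shall contradict it.

Choose $f\in\ell^2$ in the support of the law of $\varphi_0$. Then $f(0)=1$, so $\|f\|\ge1$. Call a site $x$ *good* if

$$
\|\varphi_x-f(\cdot-x)\|\le\|f\|/100,\qquad|d_x|\le A,\qquad|V_x|\le A .
$$

Fix $A$ so large that this event has probability $p_*>0$, and fix an integer $n$ with $n(2-\gamma)>1$. For large $Q$ consider the chains

$$
x_0=0,\qquad x_l=a_{k_1}+\dots+a_{k_l},\qquad Q<k_1<\dots<k_n\le Q^2 .
$$

From now on constants may depend on $J,\gamma,E,f,A,n$. Limits refer to $Q\to\infty$ and are uniform over the chains.

The differences $x_l-x_j$ with $l\ne j$ leave every finite set. The event that a site is good can be approximated in probability by events depending on finitely many $V_y$. Hence the probability that all the $x_l$ are good tends to $p_*^{n+1}$. On this event the matrix $\Phi_{jl}=\varphi_{x_l}(x_j)$ tends to the identity in probability, because $\varphi_0\in\ell^2$.

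The vectors $\theta_l=\sum_j\varphi_{x_j}(\Phi^{-1})_{jl}$ satisfy

$$
\theta_l(x_j)=\delta_{jl},\qquad(H-E)\theta_l=\sum_j\tilde H_{jl}\,\delta_{x_j}, \tag{15}
$$

with $\tilde H_{jl}=d_{x_j}(\Phi^{-1})_{jl}$. The matrix $\tilde H_{jl}=(\theta_j,(H-E)\theta_l)$ is Hermitian.

Let $\mathcal E$ be the event that $\ell^2$ solutions of (15) exist, for some $\tilde H$, and that for all $l$

$$
\|\theta_l-f(\cdot-x_l)\|\le\|f\|/50,\qquad|\tilde H_{ll}-V_{x_l}|\le3A .
$$

We have shown that $\mathbb P(\mathcal E)\ge p_*^{n+1}/2$ for large $Q$. The event $\mathcal E$, the vectors $\theta_l$ and the matrix $\tilde H-\operatorname{diag}(V_{x_l})$ depend only on the potential *off* the chain.

We claim that on $\mathcal E$, for large $Q$,

$$
|\tilde H_{lj}|\le Ct_{k_l}\quad(j<l),\qquad|\tilde H_{l,l-1}|\ge t_{k_l}/2 . \tag{16}
$$

On $\mathbb Z$ let $\omega_k(x)=e^{i\pi x/a_k}$. On the ultrametric lattice let $\omega_k(x)=\pm1$ according as the binary digit of $x$ with weight $a_k$ is 0 or 1. These are characters of the respective groups, and they tend to 1 pointwise as $k\to\infty$. They satisfy $\omega_k(a_k)=-1$, $\omega_k(a_j)=1$ for $j>k$, and $|\omega_k(a_j)-1|\le2\pi4^{-k}$ for $j<k$.

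If $T_k$ is the adjacency operator of colour $k$, so that $\|T_k\|\le2$, it follows that

$$
[H,\omega_k]=-2t_k\,\omega_kT_k+O(4^{-k})
$$

in operator norm. Here $4^{-k}=o(t_k)$. On the other hand, (15) gives the exact identity

$$
\tilde H_{lj}\,\big(\omega_k(x_j)-\omega_k(x_l)\big)=(\theta_l,[H,\omega_k]\,\theta_j).
$$

Take $k=k_l$ and $j<l$. Then $\omega_k(x_l)/\omega_k(x_j)=-1+o(1)$, which proves the upper bound in (16).

For $j=l-1$ the identity gives $|\tilde H_{l,l-1}|=t_k\big(|(\theta_l,\omega_kT_k\theta_{l-1})|+o(1)\big)$. Replacing both $\theta$'s by translates of $f$ changes this scalar product by less than $\|f\|^2/10$. After the replacement, the shift by $a_k$ contributes $\omega_k(x_l)\sum_y\omega_k(y)|f(y)|^2$, whose modulus tends to $\|f\|^2$. On $\mathbb Z$ there is also the opposite shift. It contributes $o(1)$, being an overlap of two translates of $f$ at distance $2a_k$. This proves the lower bound in (16).

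Now fix the potential off the chain so that $\mathcal E$ occurs, and integrate over $V_{x_1},\dots,V_{x_n}$. The vector $\sum_l\alpha_l\theta_l$ with $\alpha_0=1$ equals $\varphi_0$ provided that $(\tilde H\alpha)_l=0$ for $l=1,\dots,n$. We solve these equations by eliminating $\alpha_1,\dots,\alpha_{n-1}$ in turn. Starting from $\tilde H^{[0]}=\tilde H$, put

$$
v_l=\tilde H^{[l-1]}_{ll},\qquad\tilde H^{[l]}_{ab}=\tilde H^{[l-1]}_{ab}-\frac{\tilde H^{[l-1]}_{al}\tilde H^{[l-1]}_{lb}}{v_l},\qquad a,b\in\{0,l+1,\dots,n\}.
$$

The change of variables from $(V_{x_1},\dots,V_{x_n})$ to $(v_1,\dots,v_n)$ is triangular with unit Jacobian.

Restrict to $Q^{-1/2}\le|v_l|\le1$ for $l<n$. All the $t_{k_l}$ are $O(1/Q)$. By (16) and induction on $l$, every multiplier $\tilde H^{[l-1]}_{lb}/v_l$ with $b\neq l$ is $O(Q^{-1/2})$. Consequently each entry $(a,b)\neq(0,0)$ changes by at most $CQ^{-1/2}t_{k_{\max(a,b)}}$ at each step. In particular, $|\tilde H^{[l-1]}_{l+1,l}|\ge t_{k_{l+1}}/4$.

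The amplitudes $\tau_l=\tilde H^{[l-1]}_{l0}$ obey $|\tau_1|\ge t_{k_1}/2$ and

$$
\tau_{l+1}=\tilde H^{[l-1]}_{l+1,0}-\tilde H^{[l-1]}_{l+1,l}\,\frac{\tau_l}{v_l}.
$$

Here $v_l$ enters only where it is shown. Pairing $v_l$ with $-v_l$ and using $|a-b|+|a+b|\ge2|b|$, we find

$$
\int_{Q^{-1/2}\le|v_l|\le1}|\tau_{l+1}|\,dv_l\ge\tfrac14\,t_{k_{l+1}}\,|\tau_l|\ln Q . \tag{17}
$$

The last equation is $\tau_n+v_n\alpha_n=0$. We take $|\tau_n|/2\le|v_n|\le|\tau_n|$, which is a set of length $|\tau_n|$. Then $1\le|\alpha_n|\le2$, and back substitution gives $\alpha_l=o(1)$ for $0<l<n$. Hence $|\varphi_0(x_n)|\ge1$ and $\|\varphi_0\|\le4\|f\|$.

Throughout this region $|V_{x_l}|\le3A+2$, so the Gaussian densities are bounded below. Applying (17) $n-1$ times, we obtain

$$
\mathbb P\big(\|\varphi_0\|\le4\|f\|,\ |\varphi_0(x_n)|\ge1\big)\ge c\,t_{k_1}\cdots t_{k_n}(\ln Q)^{n-1}.
$$

Different chains have different endpoints. Moreover $\sum_{Q<k\le Q^2}t_k\ge c(\ln Q)^{1-\gamma}$, while each term is $O(1/Q)$. The sum of $t_{k_1}\cdots t_{k_n}$ over all chains is therefore at least $c(\ln Q)^{n(1-\gamma)}$. Now (14) gives

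$$
16\|f\|^2\ge c\,(\ln Q)^{n(2-\gamma)-1},
$$

which is false for large $Q$. This proves Theorem 3. ∎

We close with the questions that remain. Theorems 1 and 2 give an exact criterion for localization in *all* geometries, but a particular geometry may be localized even when the entropy is infinite. For the two groups of Theorem 3, the borderline case $\gamma=2$ is undecided. In Theorems 2(b) and 3 we have not determined the type of the continuous spectrum, and we give no explicit rate for the decay of $\langle I_q\rangle$. Lastly, the critical ensemble $p=2$ of [3] has $S$ of order $JK^2$ at fixed $J$ and large $K$, so Theorem 1 does not reach its fractal dimensions. Our examples do show that the first virial coefficient alone cannot determine the large-$N$ behaviour of the moments in a general Gaussian ensemble.
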